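# Existence of nonzero tradeoff directions. Nonconvex case

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $R^n$, $n\ge 2$, be ordered by a closed convex pointed cone with nonempty interior. We prove that every topological hypersurface contained in the Pareto set of an arbitrary set has a dense subset of points with nonzero tradeoff directions. Neither convexity nor smoothness is assumed. These points may form a null set containing no properly efficient point. For every such cone the result fails for Pareto sets of dimension $n-2$.

**Key words:** tradeoff directions, Bouligand cone, nonconvex Pareto sets, proper efficiency, Dini derivatives

## 1 Introduction

Tradeoff directions were introduced by Henig and Buchanan [5] to describe the efficient exchanges available at a solution of a convex problem. Bednarczuk [1] asked when they exist and related them to proper efficiency, again for convex sets. The notion was carried over to nonconvex problems in [8], [9], where it is used to state optimality conditions at a given point. Here we ask whether a nonconvex Pareto set must offer a nonzero tradeoff direction anywhere at all.

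Throughout, $n\ge2$ and $\Omega\subset R^n$ is a closed convex pointed cone with nonempty interior. We write $x\le y$ if $y-x\in\Omega$. The *Pareto set* of $A\subset R^n$ is
$$P(A)=\{y\in A\mid A\cap(y+\Omega)=\{y\}\}.$$
A point is *properly efficient*, $y\in GP(A)$, if it is efficient for some convex cone containing $\Omega\setminus\{0\}$ in its interior. The *Bouligand cone* $T_A(y)$ consists of all limits of $(y_k-y)/t_k$ with $y_k\in A$, $t_k\downarrow0$. If $y\in GP(A)$, then $T_A(y)\cap\Omega=\{0\}$.

**Definition 1.1** ([5], [1]) *The cone of tradeoff directions of $A$ at $y\in P(A)$ is $PT_A(y)=P(T_A(y))$.*

For convex $A\subset R^n$, tradeoff directions exist exactly at the properly efficient points [1, Theorem 2.2]. For nonconvex problems, local descriptions of Pareto sets rest on differentiability together with rank or genericity assumptions, see [3], [7].

Our main result, Theorem 3.2, needs no assumption of this kind:

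> *If $\Sigma\subset P(A)$ is a topological manifold of dimension $n-1$, then the points $y$ at which $PT_A(y)$ contains a nonzero vector are dense in $\Sigma$.*

There are two natural ways to look for such points: Rademacher's theorem, and the density of properly efficient points [4], [2]. Example 2.1 shows that both fail. In that example almost every efficient point has no tradeoff direction, and no properly efficient point has a nonzero one. Thus, in contrast to the convex case, nonzero tradeoff directions may occur *only* at improperly efficient points.

Example 2.2 shows that the dimension $n-1$ is sharp for every $\Omega$. Example 2.3 shows that connectedness of $P(A)$ is no substitute for it, for Lorentz cones with $n\ge3$ and for $R^5_+$.

**Remark 1.1** For $n=2$ the result can be deduced from a theorem of Morse [10]: if $f$ is continuous, $\lambda\in R$, and the upper right Dini derivative satisfies $D^+f\ge\lambda$ on a dense set and $D^+f<\lambda$ somewhere, then $D^+f=\lambda$ at continuum many points. This does not extend to $n\ge3$ by taking plane sections, since a direction that is efficient in a section may be dominated outside it. To our knowledge the result is new for every $n\ge3$, including $\Omega=R^3_+$. We borrow last exit points and category arguments from the theory of Dini derivatives, and dilating cones from [4], [2]. We prove density only, and make no claim of uncountability.

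## 2 Basic facts and definitions

Fix $e\in\operatorname{int}\Omega$. We use the norm
$$\|v\|=\min\{t\ge0\mid -te\le v\le te\},$$
and denote its closed balls by $U(x,R)$. Put $\Theta=\{\omega\in\Omega\mid\|\omega\|=1\}$. A *weight* is a linear functional $\mu$ with $\mu\ge0$ on $\Omega$ and $\mu(e)=1$. It satisfies $|\mu(v)|\le\|v\|$.

A *lower set* is a closed set $B$ with $B-\Omega=B$. If $\emptyset\ne B\ne R^n$, then $\partial B$ is the graph, in the direction $e$, of a Lipschitz function on a hyperplane. In particular, $\partial B$ is homeomorphic to $R^{n-1}$.

**Lemma 2.1** *Let $B$ be a lower set, $y\in\partial B$, and $T=T_B(y)$.*

*(i) $B-\operatorname{int}\Omega\subset\operatorname{int}B$. Hence $B\cap(y+\operatorname{int}\Omega)=\emptyset$.*

*(ii) $T$ is a lower set. If $d\in T$ and $\varepsilon>0$, then $y+t(d-\varepsilon e)\in\operatorname{int}B$ for arbitrarily small $t>0$.*

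*(iii) If $d\in T\setminus(-\Omega)$ and $T\cap(d+\tau\Theta)=\emptyset$ for some $\tau>0$, then $P(T)$ contains a nonzero vector.*

*(iv) If $T\cap\Omega=\{0\}$ and $P(T)\subset\{0\}$, then $T=-\Omega$.*

*Proof.* Parts (i) and (ii) follow from the definitions.

In (iii), the section $T\cap(d+\Omega)$ lies in $U(d,\tau)$, because $T$ is a lower set. Maximize over it a linear functional that is positive on $\Omega\setminus\{0\}$. A maximizer is efficient in $T$, and it is nonzero since $d\notin-\Omega$.

In (iv), the closed cone $T$ misses the compact set $\Theta$. So it misses $d+\tau\Theta$ for any $d$ and large $\tau$, and (iii) gives $T\subset-\Omega$. The reverse inclusion follows from (ii). $\square$

Let $C$ be a closed convex pointed cone. A point $y\in S$ is *$C$-maximal* in $S$ if $S\cap(y+C)=\{y\}$. The next lemma is the standard dilation argument [4], [2].

**Lemma 2.2** *Let $S$ be compact and let $C\ne\{0\}$ be a closed convex pointed cone.*

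*(i) For every $z\in S$ the set $z+C$ contains a $C$-maximal point of $S$.*

*(ii) There are closed convex pointed cones $C_l$ decreasing to $C$, with $C\setminus\{0\}\subset\operatorname{int}C_l$. Every $C$-maximal point $y$ of $S$ is a limit of points $q_l$ that are $C_l$-maximal in $S$.*

*Proof.* For (i), maximize over $S\cap(z+C)$ a linear functional that is positive on $C\setminus\{0\}$. For (ii), let $C_l$ be generated by the closed $1/l$-neighbourhood of a compact convex base of $C$, for large $l$. The compact sets $S\cap(y+C_l)$ decrease to $\{y\}$, and (i) applies. $\square$

We shall need a triangular system of supporting functionals of $\Omega$.

**Lemma 2.3** *There are $m\ge0$, weights $\mu_0,\dots,\mu_m$ and vectors $f_0,\dots,f_m\in\Theta$ such that, with $u=\mu_0$ and $g=f_0$,*

*(i) $\Omega\cap\ker u=R_+g$ and $\bigcap_j\ker\mu_j\subset Rg$;*

*(ii) $\mu_j(f_j)=0$, and $\mu_k(f_j)>0$ for $k<j$;*

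*(iii) $\mu_j(g)\le1/6$ for all $j$.*

*Proof.* A compact convex base of $\Omega$ has an exposed point, and this gives $u$ and $g$.

Suppose that $\mu_0,\dots,\mu_{j-1}$ have been chosen and all vanish at some $v\notin Rg$. Scale $v$ so that $\|v\|=1/6$. Then $g+v\in\ker u\setminus Rg$, so $g+v\notin\Omega$. Hence $f=g+v+se\in\partial\Omega$ for some $s>0$, and $\mu_k(f)\ge s>0$ for $k<j$.

Take a weight $\mu_j$ with $\mu_j(f)=0$, and put $f_j=f/\|f\|$. From $\mu_j(g)+s=-\mu_j(v)$ we get (iii) and $\mu_j(v)\ne0$. The common kernel therefore loses a dimension at each step, and the process stops. $\square$

The following examples are not used in Section 3. They show what can and cannot be expected.

**Example 2.1** *For every $\Omega$ there is a lower set $B$ with $P(B)=\partial B\neq\emptyset$ such that $PT_B(y)=\{0\}$ for all $y\in GP(B)$, and $PT_B(y)=\emptyset$ for almost all $y\in\partial B$ with respect to surface measure.*

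Let $H$ be a hyperplane with $H\cap\Omega=\{0\}$, identified with $R^{n-1}$. Then $\Omega=\{x+te\mid x\in H,\ t\ge\sigma(x)\}$, where $\sigma$ is sublinear and positive off $0$. Put $\theta_k=1-2^{-k}$, $G_k=4^{-k}Z^{n-1}$, $\varphi_0=0$, and
$$\varphi_k(x)=\max_{p\in G_k}\big(\varphi_{k-1}(p)-\theta_k\sigma(p-x)\big).$$
By induction, $\varphi_k(x')-\varphi_k(x)\le\theta_k\sigma(x'-x)$. The term with index $p$ is therefore at most $\varphi_{k-1}(x)-2^{-k}\sigma(p-x)$.

It follows that $0\le\varphi_{k-1}-\varphi_k=O(4^{-k})$, that $\varphi_k=\varphi_{k-1}$ on $G_k$, and that a maximizer $p_k$ satisfies $\|p_k-x\|=O(2^{-k})$. The limit $\varphi=\lim\varphi_k$ satisfies
$$\varphi(x')-\varphi(x)\le(1-2^{-k})\sigma(x'-x)+O(4^{-k})<\sigma(x'-x)$$
for $x'\ne x$ and large $k$. Thus $B=\{x+te\mid t\le\varphi(x)\}$ is a lower set and $P(B)=\partial B$. Let $y=x+\varphi(x)e$.

If $x\in G_k$, then for $x'$ near $x$ the maximum defining $\varphi_k(x')$ is attained at $p=x$. So $\varphi(x')\le\varphi(x)-\theta_k\sigma(x-x')$ there. This holds for all large $k$, whence $T_B(y)=-\Omega$.

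If $x\notin\bigcup_k G_k$, then $p_k\ne x$ and $\varphi(p_k)-\varphi(x)\ge\theta_k\sigma(p_k-x)$. So $T_B(y)$ contains a nonzero $\omega\in\Omega$, and $y\notin GP(B)$. If in addition $\varphi$ is differentiable at $x$, then $T_B(y)$ is a half-space, and each of its points $d$ is dominated by $d+\omega$.

**Example 2.2** *For every $\Omega$ there is a compact set whose Pareto set has topological dimension $n-2$ and which has no nonzero tradeoff direction.*

Let $F$ be the unit ball of a complement of $Rg$ in $\ker u$. Let $N_k$ be a finite $k^{-3}$-net of $\{x\in\ker u\mid\operatorname{dist}(x,F)\le1/k\}$. Put
$$A=F\cup\bigcup_{k\ge1}(N_k-k^{-3}e).$$
Then $F\subset P(A)$, and the countably many other points of $A$ are isolated. For $y\in F$ we have $\ker u\subset T_A(y)\subset\{u\le0\}$. So every $d\in T_A(y)$ is dominated by $d-u(d)e+g$.

**Example 2.3** *For the Lorentz cone in $R^n$, $n\ge3$, there is a lower set whose Pareto set is an $(n-2)$-cell and which has no nonzero tradeoff direction. For $R^5_+$ there is one whose Pareto set is an arc.*

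Let $(X,\varrho)$ be a compact metric space with finite $8^{-k}$-nets $G_1\subset G_2\subset\cdots$. The function $\chi=-\sum_k4^k\varrho(\cdot,G_k)$ is continuous. Consider the quotients $(\chi(x')-\chi(x))/\varrho(x,x')$. If $x\in\bigcup_k G_k$, they tend to $-\infty$ as $x'\to x$. Otherwise, a nearest point $x'\in G_k$ gives a quotient of at least $4^k-\sum_{i<k}4^i$, so their upper limit is $+\infty$.

We make one of two choices.

(a) $\Omega=\{(x,s,t)\in R^{n-2}\times R^2_+\mid |x|_2^2\le st\}$, $X=[0,1]^{n-2}$ with the Euclidean metric, $\psi(x)=(x,0,0)$, $\omega_0=(0,1,0)$, and $L=\{t=0\}$.

(b) $\Omega=R^5_+$, $X=[0,1]$ with $\varrho(x,x')=|\kappa(x)-\kappa(x')|_2$, $\psi(x)=(x,-x,\kappa(x),0)$, $\omega_0=(0,0,1,1,1)$, and $L=\{0\}^2\times R^3$. Here $\kappa:[0,1]\to R^2$ is the von Koch arc, so that $|x-x'|=o(\varrho(x,x'))$.

Let $F=\{\psi(x)+\chi(x)\omega_0\mid x\in X\}$ and $A=F-\Omega$. In both cases $P(A)=F$, and
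$$T_F(y)\subset L\subset\operatorname{cl}(R_+\omega_0-\Omega)\qquad(y\in F).$$

Every $d\in PT_A(y)$ lies in $T_F(y)$. Indeed, write $y+t_k(d_k+\omega_k)\in F$ with $d_k\to d$ and $\omega_k\in\Omega$. If $\omega_k\not\to0$, shortening the $\omega_k$ and passing to a limit gives a vector of $T_A(y)$ dominating $d$.

If $x\in\bigcup_k G_k$, then $T_F(y)\subset-R_+\omega_0$ at the corresponding point $y$, so $d=0$. At all other points $\omega_0\in T_A(y)$. Hence $L\subset T_A(y)$, and $d$ would be dominated by $d+\omega_0$.

## 3 Main results

We first treat lower sets, arguing by contradiction. The next two lemmas are proved under the following hypothesis, which Theorem 3.1 will refute.

**(H)** *$B$ is a lower set, $V$ is open, $\Sigma=V\cap\partial B$ is a nonempty subset of $P(B)$, and $PT_B(y)\subset\{0\}$ for all $y\in\Sigma$.*

Call $y\in\Sigma$ a *peak* if $T_B(y)=-\Omega$. By (H) and Lemma 2.1(iv), every $y\in\Sigma$ with $T_B(y)\cap\Omega=\{0\}$ is a peak. At a peak $y$ we have
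$$z\le y+o(\|z-y\|)e\qquad(z\in B,\ z\to y).\tag{1}$$

For a compact set $D$, we say that $y$ is *$D$-free up to $\rho$* if
$$y+td\notin B\qquad(d\in D,\ 0<t\le\rho).$$
We say that $y$ is *$D$-free* if this holds for some $\rho>0$. Since $B$ is a lower set, $D$-freeness implies $(D+\tau\Theta)$-freeness up to the same $\rho$. A peak is $D$-free whenever $D\cap(-\Omega)=\emptyset$. Since $B$ is closed, we also have:

**(O)** *If $y$ is $D$-free up to $\rho$, and points $y_k\to y$ are $D$-free up to a common positive number, then $y_k$ is $D$-free up to $\rho$ for large $k$.*

**Lemma 3.1** *Assume (H). Let $D$ be a compact convex set, possibly empty, disjoint from $-\Omega$. If $y\in\Sigma$ is $D$-free up to $\rho$, then $y$ is a limit of peaks that are $D$-free up to $\rho$.*

*Proof.* Choose a linear functional $\lambda$ with $\lambda\ge0$ on $\Omega$ and $\lambda\ge1$ on $D$. Let $C=R_+D+\Omega$, or $C=\Omega$ if $D$ is empty. If $v=td+\omega\in C$, then $t\le\lambda(v)$. Hence $C$ is closed, convex and pointed.

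Suppose that such a $v$ is small and $y+v\in B$. Then $y+td\in B$, so $t=0$. Since $y$ is efficient, also $\omega=0$. Thus $y$ is $C$-maximal in $S=B\cap U(y,R)$ for some $R>0$.

Take $q_l\to y$ from Lemma 2.2(ii). For large $l$ we have $q_l\in\Sigma$ and $T_B(q_l)\cap\operatorname{int}C_l=\emptyset$, so $q_l$ is a peak. These points are $D$-free up to a common positive number, and (O) applies. $\square$

The next lemma turns the absence of tradeoff directions into a locally uniform statement.

**Lemma 3.2** *Assume (H). Let $\varepsilon,\tau>0$, and let $\mathcal D$ be a finite family of compact convex sets, disjoint from $-\Omega$ and totally ordered by inclusion. There is a peak $p$ with the following property.*

*For every $\rho>0$ there is $\rho'>0$ such that, whenever $D\in\mathcal D$ and $y\in\partial B$ satisfy*

* *$\|y-p\|<\rho'$,*
* *$y$ is $D$-free,*
* *$y$ is $(D+\tau\Theta)$-free up to $\rho$,*

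*the point $y$ is $(D+\varepsilon e)$-free up to $\rho'$.*

*Proof.* Write $\mathcal D=\{D^1\subset\dots\subset D^N\}$, $W^i=D^i+\tau\Theta$ and $E^i=D^i+\frac\varepsilon2e$. Call a peak $p$ *$i$-good* if for every $\rho>0$ there is $\rho'>0$ such that each peak $q$ with $\|q-p\|<\rho'$ which is $W^i$-free up to $\rho$ is $E^i$-free up to $\rho'$. Negating this definition and using (O), we obtain:

$(*)$ If a peak $q$ is $W^i$-free up to $\rho$ and is not $i$-good, then there are peaks $q_k\to q$ which are $W^i$-free up to $\rho$ but not $E^i$-free up to $1/k$.

We show by induction on $j$ that some peak is $i$-good for all $i\le j$. For $j=0$ we only need a peak, and Lemma 3.1 provides one.

Let $p$ be $i$-good for all $i<j$. Choose $\rho$ so that $p$ is $W^j$-free up to $\rho$. Choose $\rho'$ that works for this $\rho$ and all $i<j$, with $U(p,\rho')\subset V$. Let $Q$ be the set of peaks $q$ with $\|q-p\|<\rho'$ that are $W^j$-free up to $\rho$. It contains $p$. Since $W^i\subset W^j$, statement $(*)$ and the choice of $\rho'$ show that every $q\in Q$ is $i$-good for $i<j$.

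Suppose that no $q\in Q$ is $j$-good. By $(*)$ and Lemma 2.1(i), each of the open sets
$$\{y\mid y+t(d+\tfrac\varepsilon4e)\in\operatorname{int}B\ \text{ for some } d\in D^j,\ 0<t\le1/k\}$$
meets $\operatorname{cl}Q$ in a dense subset. By Baire's theorem some $y\in\operatorname{cl}Q\subset\Sigma$ belongs to all of them. Hence $\bar d=d+\frac\varepsilon4e\in T_B(y)$ for some $d\in D^j$, and $\bar d\notin-\Omega$.

On the other hand, $y\in\operatorname{cl}Q$ gives $y+tw\notin\operatorname{int}B$ for $w\in W^j$ and $0<t\le\rho$. By Lemma 2.1(ii), $T_B(y)\cap(\bar d+\tau\Theta)=\emptyset$. Now Lemma 2.1(iii) contradicts (H). This completes the induction.

Finally, let $p$ be $i$-good for all $i$. Given $\rho$, choose $\rho'$ that works for all $i$, with $U(p,\rho')\subset V$. Let $y$ and $D=D^i$ be as in the statement. By Lemma 3.1 and (O), $y$ is a limit of peaks that are $W^i$-free up to $\rho$. These are eventually $E^i$-free up to $\rho'$. So $y+t(d+\frac\varepsilon2e)\notin\operatorname{int}B$ for $d\in D$ and $0<t\le\rho'$, and Lemma 2.1(i) gives the conclusion. $\square$

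**Theorem 3.1** *Let $B$ be a lower set and let $V$ be an open set with $\emptyset\ne V\cap\partial B\subset P(B)$. Then $B$ has a nonzero tradeoff direction at some point of $V\cap\partial B$.*

*Proof.* Assume (H). We attach to each peak the scale at which it stops looking like a peak, and we pass to nearby peaks of smaller and smaller scale. This descent has to stop. When it does, there are two peaks near each of which $B$ is almost a translate of $-\Omega$. A point on the side of one of them then sees the other in a direction forbidden by Lemma 3.2.

*Step 1. The scale of a peak.* For a peak $q$ put
$$r(q)=\inf\{t>0\mid q+t(2\omega-e)\in B\ \text{ for some }\omega\in\Theta\}\in(0,\infty].$$
Since $B$ is a lower set,
$$0<t<r(q),\quad z\in B,\quad z\ge q-te\quad\Longrightarrow\quad z\le q+t'e\ \text{ for some }t'<t.\tag{2}$$
Indeed, otherwise $\|z-q+te\|\ge2t$, and $z\ge q+t(2\omega-e)$ for some $\omega\in\Theta$.

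If $r=r(q)$ is finite, the infimum is attained. We then fix a point $q^+=q+r(2\omega-e)\in B$, with $\omega\in\Theta$. We note that
$$\text{no }x\in B\text{ satisfies both }\ x\ge q-\tfrac r4e\ \text{ and }\ x\ge q^+-\tfrac r4e.\tag{3}$$
Indeed, (2) would give $q^+\le q+\frac r2e$, that is, $\|\omega\|\le3/4$.

*Step 2. Constants.* Take $u,g,\mu_j,f_j$ from Lemma 2.3. By compactness there is $K\ge6$ such that every $\omega\in\Theta$ satisfies
$$u(\omega)\ge2/K\qquad\text{or}\qquad\omega\ge g-\tfrac16e.\tag{4}$$
Choose $b\in(0,1/20]$ such that
$$\max_j|\mu_j(v)|\ge2b\operatorname{dist}(v,Rg)\quad(v\in R^n),\qquad\mu_k(f_j)\ge20b\quad(k<j).\tag{5}$$
Put
$$c=\frac b{40K},\qquad\Lambda=\frac{120}c,\qquad\varepsilon=\frac1{16\Lambda},\qquad\beta=\frac{bc}8,\qquad\delta=\frac c{20},\qquad L=8\Lambda+3.$$
By Lemma 2.2(ii) there is a closed convex pointed cone $\Omega'$ with $\Omega\setminus\{0\}\subset\operatorname{int}\Omega'$ and
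$$v\ge-\frac\beta{10K}\|v\|e\qquad(v\in\Omega').\tag{6}$$
Choose $\tau\ge KL$ so large that
$$\tau\Theta-10e\subset\Omega'\setminus\{0\}.\tag{7}$$

Define
$$D_j=\{v\mid\|v\|\le4,\ \mu_k(v)\ge c\ \text{ for }0\le k\le j\}\quad(0\le j\le m),\qquad w=(1-\varepsilon)e-3g.$$
By Lemma 2.3(iii), $\{w\}\subset D_m\subset\dots\subset D_0$. Apply Lemma 3.2 to this family, with the above $\varepsilon$ and $\tau$, to obtain a peak $p$.

By (1) there is $R>0$ such that $U(p,2R)\subset V$ and
$$u(z-p)\le\tfrac\delta4\|z-p\|\qquad(z\in B\cap U(p,2R)).\tag{8}$$
Let $\rho_0=R/10$. Let $\rho_1$ be the number $\rho'$ given by Lemma 3.2 for $\rho=\rho_0$, and let $\rho_2$ be the one given for $\rho=\rho_1/(KL)$. Finally, fix $h>0$ with
$$10K\Lambda h<\min\{\rho_0,\rho_1,\rho_2\}.$$

Call a peak $q$ *tame* if $\|q-p\|\le6Kh$ and $q$ is $(D_0+\tau\Theta)$-free up to $\rho_0$.

*Step 3. Tradeoffs at a tame peak are bounded well beyond its scale.* Let $q$ be tame, with $r=r(q)\le h$. We claim that
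$$q+t(K\omega-e)\notin B\qquad(\omega\in\Theta,\ 0<t\le\Lambda r).\tag{9}$$

Suppose first that $u(\omega)\ge2/K$. Then $\omega-e/K\in D_0+\varepsilon e$, so Lemma 3.2 gives
$$q+t(K\omega-e)\notin B\qquad(u(\omega)\ge2/K,\ 0<t\le\rho_1/K).\tag{10}$$
For the remaining $\omega$, (4) gives $K\omega-e\ge2(3g-e)$. It therefore suffices to exclude
$$z:=q+t_0(3g-e)\in B,\qquad0<t_0\le2\Lambda r.$$

Suppose that there is such a $t_0$. By the definition of $r$ we have $t_0\ge r$. Writing $s=t_0-t$, we have
$$z+tw=q+s(3g-e)-\varepsilon te.$$
If $r/4\le s\le r/2$, then $\varepsilon t\le r/8\le s/2$. So $z+tw\ge q+\frac32s(2g-e)$, and $z+tw\notin B$.

Let $t^*$ be the largest $t\in[0,t_0-r/2]$ with $z+tw\in B$, and put $y=z+t^*w$. Then $y$ is $\{w\}$-free up to $r/4$, so $y\in\partial B$. Moreover, $\|y-q\|\le4\Lambda r$ and $y\ge q-2\Lambda re$.

We check that $y$ is $(w+\tau\Theta)$-free up to $\rho_1/(KL)$. Only the values $t\ge r/4$ need attention.

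* If $\omega\ge g-e/6$, then $w+\tau\omega\ge w+3\omega\ge(\frac12-\varepsilon)e$, and Lemma 2.1(i) applies.
* If $u(\omega)\ge2/K$, then $y\ge q-8\Lambda te$ and $w\ge-3e$ give $y+t(w+\tau\omega)\ge q+Lt(K\omega-e)$, and (10) applies.

By Lemma 3.2, $y$ is $\{e-3g\}$-free up to $\rho_2$. But $0<t_0-t^*\le2\Lambda h<\rho_2$, and
$$y+(t_0-t^*)(e-3g)=q-\varepsilon t^*e\in B.$$
This contradiction proves (9).

*Step 4. The first peak.* Let $\Gamma=\{v\mid u(v)\ge\delta\|v\|\}$ and $y_0=p-hg\in B$. Choose a $\Gamma$-maximal point $y$ of $B\cap U(p,2R)$ in $y_0+\Gamma$. Since $u(g)=0$, (8) gives
$$\delta\|y-y_0\|\le u(y-p)\le\tfrac\delta4(\|y-y_0\|+h).$$
Hence $\|y-y_0\|\le h/3$.

Put $D=\{v\mid\|v\|\le1,\ u(v)\ge\delta\}\subset\Gamma$. The point $y$ is $D$-free up to $R$, and so lies in $\Sigma$. Lemma 3.1 gives a peak $q_1$ which is $D$-free up to $R$ and satisfies $\|q_1-y_0\|\le h/2$. It is tame, because $\frac1{10}D_0\subset D$. Also $p\ge q_1+\frac h2(2g-e)$, so $r_1:=r(q_1)\le h/2$.

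Put $a_1=q_1-6r_1e$ and $t_1=12r_1/c$. If $d\in D_0$ and $t\ge t_1$, then $(td-6r_1e)/(10t)\in D$. Therefore
$$a_1+td\notin B\qquad(d\in D_0,\ t_1\le t\le\rho_0).\tag{11}$$

Call a tame peak $q$ *admissible* if, with $r=r(q)$ and $a=q-6re$, we have $r\le r_1$, $a\ge a_1$, and
$$a+t(\tau\omega-4e)\notin B\qquad(\omega\in\Theta,\ r\le t\le t_1).\tag{12}$$
The peak $q_1$ is admissible. Indeed, for $r_1\le t\le t_1$ we have $a_1+t(\tau\omega-4e)\ge q_1+10t(K\omega-e)$ and $10t\le\Lambda r_1$, so (9) applies.

*Step 5. The neighbours of an admissible peak.* Let $q$ be admissible, with $r$ and $a$ as above. Every $d\in D_0$ satisfies $d\ge-4e$. So (11) and (12) give
$$y+t(d+\tau\omega)\notin B\qquad(y\ge a,\ d\in D_0,\ \omega\in\Theta,\ r\le t\le\rho_0).\tag{13}$$

Let $S(q)=B\cap(q-10re+\Omega)$. By (9) with $t=10r$, each $z\in S(q)$ satisfies $0\le z-q+10re\le10Kre$. Hence
$$\operatorname{diam}S(q)\le10Kr.\tag{14}$$
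Applied to $q_1$, this shows that every $y\in B$ with $y\ge a_1$ lies in $U(p,6Kh)\subset V$.

Let $X$ be the set of $\Omega'$-maximal points $x$ of $S(q)$ with $x\ge q-3re$. By Lemma 2.2(i), (6) and (14),
$$\text{for each }z\in B\text{ with }z\ge q-2re\text{ there is }z^*\in X\text{ with }z^*\ge z-\beta re.\tag{15}$$

For $x\in X$ we have
$$x-se+t(\tau\omega-4e)\notin B\qquad(\omega\in\Theta,\ 0<t\le r,\ 0\le s\le\min\{3r,6t\}).\tag{16}$$
Indeed, this point lies in $q-10re+\Omega$, and by (7) it lies in $x+(\Omega'\setminus\{0\})$.

Near any $x\in X$ the sets $B$ and $S(q)$ coincide. So $x\in\Sigma$ and $T_B(x)\cap\Omega=\{0\}$, which makes $x$ a peak. By (16) with $s=0$ and by (13), it is tame.

If moreover $r(x)\le r/2$, then $x$ is admissible. Indeed, $x-6r(x)e\ge a$. Condition (12) for $x$ follows from (16) with $s=6r(x)$ when $t\le r$, and from (12) for $q$ when $t\ge r$.

*Step 6. The descent stops.* We claim that there is an admissible $q$ such that
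$$r(x)>r(q)/2\qquad\text{for all }x\in X.\tag{17}$$

Otherwise Step 5 yields admissible peaks $q_1,q_2,\dots$ such that $r_k=r(q_k)$ and $a_k=q_k-6r_ke$ satisfy $r_{k+1}\le r_k/2$ and $a_{k+1}\ge a_k$. Then $q_l\in S(q_k)$ for $l\ge k$. By (14), the $q_k$ converge to a point $y\in\Sigma$, and $y\ge a_k$ for all $k$.

By (12), $y$ is $(\tau\Theta-4e)$-free. Lemma 2.1(ii) then gives $T_B(y)\cap\Omega=\{0\}$, so $y$ is a peak.

The points $y,q_k,q_k^+$ all lie in $S(q_k)$. By (1) and (14), for large $k$ we have $y\ge q_k-\frac14r_ke$ and $y\ge q_k^+-\frac14r_ke$. This contradicts (3).

*Step 7. Two peaks.* Fix an admissible $q$ satisfying (17), and keep the notation of Step 5. Distinct points $x,x'\in X$ satisfy
$$x'\not\ge x-\tfrac r2e.\tag{18}$$
Otherwise (2) at $x$ gives $t:=\|x'-x\|\le r/2$. Applying (2) with this $t$ at both $x$ and $x'$ then gives $\|x'-x\|<t$, which is absurd.

Apply (15) to $q$ and to $q^+$. We obtain points $x,x'\in X$, both $\ge q-(1+\beta)re$. They are distinct by (3). Moreover,
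$$z\le x+\beta re\qquad\text{for all }z\in B\cap U(x,r/3),\tag{19}$$
and likewise for $x'$. Indeed, such a $z$ satisfies $z\ge q-2re$, and $z^*\ge x-\frac r2e$. So $z^*=x$ by (18).

Put $v=x'-x$. By (18) and its symmetric version, $\operatorname{dist}(v,Rg)\ge r/2$. By (5) there is a least index $j$ with $|\mu_j(v)|\ge br$. Interchanging $x$ and $x'$ if necessary, we may assume that $\mu_j(v)\ge br$.

Let $y_0=x-\frac r{10}f_j\in B$. By (5) and the choice of $j$,
$$\mu_k(x'-y_0)\ge br\qquad(0\le k\le j).\tag{20}$$
Let $\Gamma_j=\{d\mid\mu_j(d)\ge\frac c4\|d\|\}$, a cone containing $D_j$. Choose a $\Gamma_j$-maximal point $y$ of $B\cap U(x,r/3)$ in $y_0+\Gamma_j$. Since $\mu_j(f_j)=0$, (19) gives
$$\tfrac c4\|y-y_0\|\le\mu_j(y-x)\le\beta r.$$
Hence
$$\|y-y_0\|\le br/2,\qquad\|y-x\|\le r/8.\tag{21}$$

It follows that $y$ is $D_j$-free up to $r/20$, that $y\in\partial B$, and that $y\ge a$. In particular, $\|y-p\|\le6Kh$.

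The point $y$ is also $(D_j+\tau\Theta)$-free up to $\rho_0$:

* for $t\le r/20$, because it is $D_j$-free up to $r/20$;
* for $r/20\le t\le r$, by (16) with $s=r/8$;
* for $r\le t\le\rho_0$, by (13).

By Lemma 3.2, $y$ is $(D_j+\varepsilon e)$-free up to $\rho_1$.

Now let $d=(x'-y)/(10Kr)$. By (14), $\|d\|\le1$. By (20) and (21), $\mu_k(d)\ge b/(20K)=2c$ for $k\le j$. Thus $d\in D_j+\varepsilon e$. But $y+10Kr\,d=x'\in B$ and $10Kr<\rho_1$. This contradiction refutes (H). $\square$

We now pass to arbitrary sets. The directions obtained are tangent to the Pareto set itself, as in [1, Theorem 3.2]. They also satisfy the condition used in [1, Remark 2.1] to describe proper tradeoff directions.

**Theorem 3.2** *Let $n\ge2$, and let $\Omega\subset R^n$ be a closed convex pointed cone with nonempty interior. Let $A\subset R^n$ be any set, and let $\Sigma\subset P(A)$ be a topological manifold of dimension $n-1$ in the induced topology. Then the points $y\in\Sigma$ at which there is a nonzero $d\in PT_A(y)$ are dense in $\Sigma$. On a dense subset of $\Sigma$ one can moreover choose $d$ so that*
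$$d\in T_\Sigma(y)\qquad\text{and}\qquad T_{T_A(y)}(d)\cap\Omega=\{0\}.$$

*Proof.* We may assume that $\Sigma\ne\emptyset$. Let $B=\operatorname{cl}(A-\Omega)$. If $y\in\operatorname{int}B$, then $A$ meets $y+\operatorname{int}\Omega$. Hence $P(A)\subset\partial B$. By invariance of domain, $\Sigma$ is relatively open in $\partial B$.

We check that $\Sigma\subset P(B)$. Suppose that $y\in\Sigma$ and $y+\omega\in B$ with $0\ne\omega\in\Omega$. The segment $[y,y+\omega]$ lies in $B$. It misses $\operatorname{int}B$, because $\operatorname{int}B-\Omega\subset\operatorname{int}B$. Its points near $y$ therefore lie in $\Sigma\subset A$, contradicting $y\in P(A)$.

By Theorem 3.1, every nonempty open subset of $\Sigma$ contains a point $y$ for which $T=T_B(y)$ has a nonzero efficient point $d_0$. Apply Lemma 2.2(ii) to $T\cap U(d_0,1)$ and $C=\Omega$. This gives a nonzero $d\in T$ with $T_T(d)\cap\Omega=\{0\}$. Since $T$ is a lower set, $d\in P(T)$.

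Write $y+t_kd_k\in B$ with $t_k\downarrow0$ and $d_k\to d$. By Lemma 2.1(i) there are $s_k\in[0,\|d_k\|]$ with $y+t_k(d_k+s_ke)\in\partial B$. Any cluster point $s$ of $(s_k)$ satisfies $d+se\in T$, so $s=0$. Hence
$$d\in T_\Sigma(y)\subset T_A(y)\subset T,$$
and all the assertions follow. $\square$

**Corollary 3.1** *Let $n$ and $\Omega$ be as in Theorem 3.2. If $A\subset R^n$ has no nonzero tradeoff direction at any efficient point, then $P(A)$ has topological dimension at most $n-2$. For every such $\Omega$ this bound is attained by a compact set $A$.*

*Proof.* If $P(A)$ is nonempty, it lies in $\partial\operatorname{cl}(A-\Omega)$, which is homeomorphic to $R^{n-1}$. A subset of $R^{n-1}$ has dimension $n-1$ only if it has an interior point [6, Chapter IV]. In that case Theorem 3.2 would apply. The bound is attained in Example 2.2. $\square$

For two objectives, a Pareto set containing a connected subset with more than one point therefore always has a nonzero tradeoff direction. By Example 2.3 this is false for five objectives. We do not know whether, for $R^3_+$ and $R^4_+$, it suffices that the whole Pareto set of a closed set be connected and have more than one point.
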